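\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Detection of Cartoon-Like Images in White Noise by Chains of Shearlets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants and in every dimension $d$, the smallest $L^2$ norm at which all cartoon-like images can be detected in white noise of level $\eps$. It is $\eps^{2/3}$ for $d=2$, $\eps^{1/2}(\log\frac1\eps)^{-1/8}$ for $d=3$, and $\eps^{6/(d+9)}$ for $d\ge4$. It is attained by a test that scans polynomially many short chains of shearlet-type elements.
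\end{abstract}

\section{Introduction}

Cartoon-like images are smooth except for a jump across a smooth curve or surface. They are the benchmark for curvelets and shearlets, and their approximation \cite{CD,KL} and estimation \cite{KT} have been studied in depth. We ask when one can tell that such an image is present at all.

Following Arias-Castro, Donoho and Huo \cite{ADH05}, Petersen \cite{P} studied how a subsampled shearlet system finds one large shearlet coefficient in noise. His paper ends with the suggestion that combining several shearlets might lead to optimal detection of cartoon-like images. To our knowledge, the optimal rate itself was unknown. We find the rate and attain it with a test of this kind.

We observe an image $f$ in white noise $W$,
\begin{equation}\label{model}
Y(g)=\langle f,g\rangle+\eps W(g),\qquad g\in L^2(\R^d),
\end{equation}
and test whether $f=0$. Put $J=\log(1/\eps)$ and
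\begin{equation}\label{rate}
\delta=\begin{cases}\eps^{4/3},& d=2,\\ \eps J^{-1/4},& d=3,\\ \eps^{12/(d+9)},& d\ge4.\end{cases}
\end{equation}
Our main result, Theorem \ref{main}, says that detection over the cartoon class is possible when $\|f\|_2^2$ is at least a large multiple of $\delta$, and impossible for a small multiple.

For comparison, $C^2$ functions without edges are detected at norm $\eps^{8/(d+8)}$ \cite{IS}, and $C^2$ edges are estimated with $L^2$ error $\eps^{2/(d+1)}$ \cite{KT}. So edges make detection polynomially harder in every dimension. In the plane detection is as hard as estimation, and in three dimensions it is easier only by the factor $J^{1/8}$.

The three regimes have an informal explanation. The hardest images contain a slab of thickness $\delta$ along an unknown surface. Averaged over boxes of width $w\geq\delta$, the slab keeps energy $\delta^2/w$, while the search for the surface at this resolution costs $\eps^2w^{-(d-1)/2}$. For $d=2$ the finest width is best. For $d\ge4$ coarse widths are best, but the smooth part of the image can cancel the slab at all widths above $\delta^{1/3}$. For $d=3$ all widths tie. The test then gains a logarithm, because every $C^2$ surface is unusually close to piecewise quadratic at some scale.

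The closest earlier result is by Arias-Castro, Cand\`es and Durand \cite[Section 2.2]{ACD}. They find the threshold for a band of positive mean around a H\"older curve up to a factor $\log^{3/2}$, and leave the lower bound for surfaces open. Gayraud and Tsybakov \cite{GT} test hypotheses about a contour, and Ofir et al.\ \cite{Ofir} give fast algorithms for faint curved edges. Several of our tools are borrowed. Chains of polynomial pieces in good continuation come from \cite{ADH06,AEL}, bent elements from the bendlets of \cite{LPS}, and the choice of a good scale from Dorronsoro \cite{Dor}. Lower bounds through intersections of multiscale random paths appear in \cite{BPP,ACHZ}, and our moment estimates follow the local nondeterminism method of \cite{Berman}.

Section \ref{upper} constructs the test and proves that it works. Subsection \ref{frame} sets up a random surface for the lower bounds, which are proved in Subsections \ref{two}--\ref{high}. Subsection \ref{final} states the combined result.

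\section{Detection by Chains of Shearlets}\label{upper}

\subsection{Problem Setup}

We use the usual bounded curvature model, as in \cite[Definition 2.2]{P2}, with an explicit bound on the size of the edge.

\begin{definition}
The class $\cE(\nu)$ consists of the functions $f=f_0+f_1\chi_B$ on $\R^d$ such that $f_0,f_1$ are supported in $[0,1]^d$ with $\|f_i\|_{C^2}\le1$, and $B\subset[0,1]^d$ is bounded by a compact embedded $C^2$ hypersurface whose area and absolute principal curvatures are at most $\nu$.
\end{definition}

\begin{definition}
Let $H_1(b)=\{f\in\cE(\nu):\|f\|_2^2\ge b\delta\}$. As in \cite{ADH05}, a family of tests is \emph{asymptotically powerful} against $H_1(b)$ if
\[
P_0\{\text{reject}\}+\sup_{f\in H_1(b)}P_f\{\text{accept}\}
\]
tends to $0$ as $\eps\to0$, and \emph{asymptotically powerless} if its lower limit is at least $1$.
\end{definition}

Throughout, $\eps$ is small, $k=d-1$, $a=J^{-1/2}$, and $w_0$ is the power of $4$ in $[\delta^{1/3},4\delta^{1/3})$. Constants depend only on $d$ and $\nu$. For a cube $Q$, $\lambda Q$ is its concentric dilate.

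\subsection{Constructing the Test}

Choose any one coordinate as vertical and write points as $(x,t)\in\R^k\times\R$. A \emph{cell} of size $r$ is a dyadic cube $Q\subset[0,1]^k$ of side $r$. For a polynomial $p$ and $h>0$ define the \emph{box}
\[
R(Q,p,h)=\{(x,t):x\in Q,\ 0\le t-p(x)<h\}.
\]
Let $P_R$ be the orthogonal projection onto $\{\ell\chi_R:\ell\text{ affine}\}$. For each dyadic $r$ with $\delta\le r^2\le w_0$ we use the following grids. In both, $p(x)=\eta\,q(x/r)$ for a polynomial $q$ with integer coefficients, and the coefficients of $p$ are at most $J$ in absolute value.
\begin{itemize}
\item \emph{Flat boxes}: $\eta=r^2$, $\deg q\le1$ and $h=\eta$.
\item \emph{Bent boxes}, only for $d=3$: $\eta=ar^2$, $\deg q\le2$ and $h\in\{\eta,2\eta,\dots\}$.
\end{itemize}
The flat boxes carry a discrete shearlet system: they arise from the unit cube by parabolic scaling, shearing and translation. Its $d+1$ generators are affine functions on the cube, so they are of Haar type rather than Lipschitz.

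A \emph{chain} is a sequence of boxes $R(Q_i,p_i,h_i)$ from one grid with $Q_{i+1}=Q_i+re_1$. Its boxes are disjoint, and its \emph{cost} is
\[
\eta^{-1}\Big(\sum_i h_i+\sum_i\sup_{Q_i}|p_{i+1}-p_i|\Big).
\]
Let $\mathcal C$ be the set of chains of cost at most $J$. Each has at most $J$ boxes.

\begin{lemma}\label{count}
There is $A=A(d)$ with $\#\mathcal C\le\eps^{-A}$.
\end{lemma}
\begin{proof}
There are $\eps^{-O(1)}$ choices for the first box. After rescaling $Q_i$ to the unit cube, $(p_{i+1}-p_i)/\eta$ has integer coefficients. Hence the sum of $e^{-\text{added cost}}$ over all possible next boxes is at most a constant $C(d)$. So at most $\eps^{-O(1)}e^JC^m$ chains in $\mathcal C$ have $m$ boxes, and $m\le J$.
\end{proof}

Let $\Pi$ be the projection onto the piecewise affine functions on the dyadic cubes of side $w_0$ in $[0,1]^d$. Its rank is $D=(d+1)w_0^{-d}$. With $A'=4(A+d+2)$, the \emph{chain test} rejects if
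\[
\|\Pi Y\|^2>\eps^2(D+J\sqrt D)\qquad\text{or}\qquad\max_{\mathfrak c\in\mathcal C}\sum_{R\in\mathfrak c}\|P_RY\|^2>A'\eps^2J .
\]
It does not depend on $\nu$ and evaluates polynomially many statistics.

\begin{lemma}\label{test}
Under $f=0$ the chain test rejects with probability $o(1)$. It rejects with probability $1-o(1)$, uniformly in $f$, unless
\begin{equation}\label{quiet}
\|\Pi f\|^2\le2\eps^2J\sqrt D\qquad\text{and}\qquad\sum_{R\in\mathfrak c}\|P_Rf\|^2\le4A'\eps^2J\quad\text{for all }\mathfrak c\in\mathcal C.
\end{equation}
\end{lemma}
\begin{proof}
The variable $\eps^{-2}\|\Pi Y\|^2$ has mean $D+\lambda$ and variance $2D+4\lambda$, where $\lambda=\eps^{-2}\|\Pi f\|^2$. Chebyshev's inequality handles this statistic. Since $P\{\chi^2_m>y\}\le2^{m/2}e^{-y/4}$, Lemma \ref{count} shows that with probability $1-o(1)$ the noise has energy at most $A'\eps^2J$ on every chain in $\mathcal C$. The triangle inequality finishes the proof.
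\end{proof}

We record two consequences of \eqref{quiet}. By \eqref{rate},
\begin{equation}\label{iso}
\|\Pi f\|^2\lesssim\delta^{7/6}J\quad(d=2),\qquad\|\Pi f\|^2\lesssim(\delta J)^{3/2}\quad(d\ge3).
\end{equation}
Also, any chain with all $h_i\le J\eta$ can be cut greedily into at most $1+2\,\mathrm{cost}/J$ members of $\mathcal C$. Hence it satisfies
\begin{equation}\label{long}
\sum_i\|P_{R_i}f\|^2\lesssim\eps^2(J+\mathrm{cost}).
\end{equation}

\subsection{Local Geometry of the Edge}

\begin{lemma}\label{sheets}
There are constants $r_0$ (dyadic) and $M$ with the following property. Let $U$ be a dyadic cube of side $r_0$. For a suitable vertical coordinate, with $U=U'\times I$, the set $\partial B\cap3U$ is covered by at most $M$ disjoint graphs of functions $\gamma$ on $3U'$ with $\|\gamma\|_{C^2}\le M$. We call them \emph{sheets}. Any two sheets satisfy $|\nabla(\gamma-\gamma')|\lesssim|\gamma-\gamma'|^{1/2}$ on $2U'$.
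\end{lemma}
\begin{proof}
By the curvature bound, around each of its points $\partial B$ contains a graph with bounded second derivatives over a ball of fixed radius in the tangent plane. If $r_0$ is small, the normal lines at any two points of $\partial B\cap3U$ make an angle below $1/(10d)$, since otherwise the two pieces would cross. So one coordinate direction is uniformly transversal to all of them. Each point of $\partial B\cap3U$ then lies on a graph over $3U'$ that is contained in $\partial B$. Two such graphs are equal or disjoint, because $\partial B$ is embedded. Each has area at least $r_0^k$, which bounds their number.

The function $u=|\gamma-\gamma'|$ is $C^2$ and positive. Taylor's formula gives $y|\nabla u|\le u+Cy^2$ on $2U'$ for $0<y\le r_0/2$. Take $y=\min(\sqrt u,r_0/2)$.
\end{proof}

A box is \emph{pure} if it does not meet $\partial B$. A \emph{stack} $S$ is the union of a bounded number of boxes $R(Q,p+lw,w)$ with consecutive integers $l$, where $p$ is affine with bounded slope and $Q$ has size $r\ge w$. Define $u_S\geq0$ and $m_S$ by
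\[
|S|u_S^2=\sum_{R\subset S}\|P_Rf\|^2,\qquad m_S=\sup_S|f_1|.
\]
The next lemma says that the smooth part cannot hide the edge from a stack.

\begin{lemma}\label{stack}
Suppose that $S$ contains a pure box, and let $g\in\{f_0,f_0+f_1\}$ agree with $f$ on that box. Then $\sup_S|g|\lesssim u_S+r^2$. If $f_1$ has no zero in $S$, then $f-g$ has one sign on $S$ and
\begin{equation}\label{sign}
\int_Sf^2\lesssim|S|\big(u_S^2+r^4+m_S(u_S+w^2)\big).
\end{equation}
If $f_1$ has a zero in $S$, then $m_S\lesssim r$ and
\begin{equation}\label{zero}
\int_Sf^2\lesssim|S|(u_S^2+r^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $R$ be the pure box. On $S$, the function $g$ is within $O(r^2)$ of an affine function. The root mean square of that affine function on $R$ is therefore $O(u_S+r^2)$. After an affine change of variables, equivalence of norms bounds its supremum on $S$ in the same way. This proves the first claim.

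Next let $G(y)$ be the average of $g(x,p(x)+y)$ over $x\in Q$. Then $|G''|\lesssim1$. Since $t-p(x)$ is affine, the best affine approximation of $G$ on the interval belonging to $R$ has root mean square $O(u_S)$. The same argument in one variable gives $|G|\lesssim u_S+w^2$ over the whole height of $S$. As $|\int_Sf|\le|S|u_S$, we obtain
\[
\Big|\int_S(f-g)\Big|\lesssim|S|(u_S+w^2).
\]
Now $f-g$ equals $f_1\chi_B$ or $-f_1\chi_{B^c}$. If $f_1$ has no zero in $S$, this has one sign, so $\int_S(f-g)^2\le m_S|\int_S(f-g)|$, which gives \eqref{sign}. Otherwise $|f-g|\le m_S\lesssim r$, which gives \eqref{zero}.
\end{proof}

For $d=3$ we need a variant of Dorronsoro's estimate \cite{Dor}. For a sheet $\gamma$ and a cell $Q\subset U'$ of size $r\le r_0/4$, put
\[
\beta_Q=r^{-2}\inf_{\deg q\le2}\ \sup_{3Q}|\gamma-q|.
\]
Note that $\beta_Q\lesssim1$.

\begin{lemma}\label{dor}
If $k=2$, then $\sum_r\sum_{Q\text{ of size }r}r^2\beta_Q^2\lesssim1$.
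\end{lemma}
\begin{proof}
Use a cutoff to extend $\gamma$ from $2U'$ to a function bounded in $H^2(\R^2)$. Let $\sum_{i\ge0}\gamma_i$ be its Littlewood--Paley decomposition and $b_i=4^i\|\gamma_i\|_2$, so that $\sum b_i^2\lesssim1$. If $u$ has spectrum in $\{|\xi|\lesssim2^i\}$, Sobolev embedding on squares of side $\min(r,2^{-i})$ and Bernstein's inequality give
\[
\sum_Q\sup_{3Q}|u|^2\lesssim\max(2^i,1/r)^2\|u\|_2^2 .
\]
If $2^ir\le1$, use this with $\beta_Q(\gamma_i)\lesssim r\sup_{3Q}|D^3\gamma_i|$. Otherwise use it with $\beta_Q(\gamma_i)\le r^{-2}\sup_{3Q}|\gamma_i|$. Since $\beta_Q$ is subadditive in $\gamma$,
\[
\Big(\sum_Qr^2\beta_Q^2\Big)^{1/2}\lesssim\sum_i\min\big(2^ir,(2^ir)^{-1}\big)\,b_i .
\]
Young's inequality for sequences concludes the proof.
\end{proof}

\subsection{Detecting Cartoon-Like Images}

\begin{theorem}\label{powerful}
For all $d\ge2$ and $\nu$ there is $b_1$ such that the chain test is asymptotically powerful against $H_1(b_1)$.
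\end{theorem}
\begin{proof}
By Lemma \ref{test} it suffices to show that \eqref{quiet} implies $\int_Uf^2\lesssim\delta$ for each cube $U$ of Lemma \ref{sheets}. Let $L$ be a sufficiently large constant power of $2$.

\emph{Step 1: stacks along a sheet.} Let $w=r^2\in[\delta,w_0]$ be a power of $4$, $\gamma$ a sheet, and $Q\subset U'$ a cell of size $r$. Rounding a Taylor polynomial gives $p_Q$ in the flat grid with $|\gamma-p_Q|\lesssim w$ on $3Q$. Put
\[
S(\gamma,Q)=\bigcup_{|l|\le5L}R(Q,p_Q+lw,w).
\]
We only use stacks that meet $U$, and these lie in $3U$. For fixed $\gamma$ and $l$, the boxes over a row of cells form a chain of cost $O(1/r)$. Summing \eqref{long} over the rows gives
\begin{equation}\label{tube}
\sum_S|S|u_S^2\lesssim\eps^2r^{-k},\qquad\sum_S|S|\lesssim w .
\end{equation}
Suppose a sheet $\gamma'$ meets $S(\gamma,Q)$. Then $|\gamma'-\gamma|\lesssim Lw$ at some point of $Q$. By Lemma \ref{sheets}, $\gamma'-p_Q$ oscillates on $Q$ by at most $C\sqrt L\,w$, with $C$ independent of $L$. For large $L$ this has two consequences. First, every stack contains a pure box. Second, let $\Delta(x,t)=\min_\gamma|t-\gamma(x)|$. Then a point of $U$ with $Lw\le\Delta<4Lw$ lies in a pure box of the stack of its nearest sheet.

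\emph{Step 2: away from the sheets.} The dyadic cubes of side $w_0$ that miss $\partial B$ contribute $O(\|\Pi f\|^2+w_0^4)=O(\delta)$ to $\int_Uf^2$, by \eqref{iso}. All other points of $U$ have $\Delta<4Lw_0$. On a pure flat box, $\int_Rf^2\le\|P_Rf\|^2+C|R|w^2$. By \eqref{tube}, the layer $\{Lw\le\Delta<4Lw\}$ therefore contributes $O(\eps^2w^{-k/2}+w^3)$. Summing over layers, for each power of $4$ $w_1\in[\delta,w_0]$,
\begin{equation}\label{far}
\int_{U\cap\{\Delta\ge Lw_1\}}f^2\lesssim\delta+\eps^2w_1^{-k/2}.
\end{equation}

\emph{Step 3: $d=2$.} Take $w_1\asymp\delta$. The right side of \eqref{far} is $O(\delta)$, and so is the area of $U\cap\{\Delta<Lw_1\}$.

\emph{Step 4: $d=3$.} Take $w_1\asymp\delta^{0.9}$, so that the right side of \eqref{far} is $O(\delta)$. Fix a sheet $\gamma$. It remains to bound the integral of $f^2$ over the points of $U$ with $|t-\gamma(x)|<Lw_1$.

The number of dyadic $r$ with $\delta^{0.8}\le r^2\le\delta^{0.6}$ is of order $J$. By Lemma \ref{dor}, one of them satisfies $\sum_Qr^2\beta_Q^2\lesssim a^2$. For this $r$ we have $\eta=ar^2\ge Lw_1$. Round a best quadratic approximation of $\gamma$ on $3Q$ to the bent grid. Its coefficients are bounded, since it is within $O(r^2)$ of an affine Taylor polynomial. This gives a bent box $R_Q\subset S=S(\gamma,Q)$ of height $O((a+\beta_Q)r^2)$ that contains $\{x\in Q,\ |t-\gamma(x)|\le\eta\}$.

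By Cauchy--Schwarz, $\sum_Q(1+\beta_Q/a)\lesssim r^{-2}$. Up to a constant, this sum bounds the total cost of the chains formed by the $R_Q$ over all rows. Using \eqref{long},
\[
\sum_Q|R_Q|\lesssim ar^2,\qquad\sum_Q\|P_{R_Q}f\|^2\lesssim\eps^2r^{-2}.
\]
By \eqref{zero} and \eqref{tube}, the stacks in which $f_1$ has a zero contribute $O(\eps^2r^{-2}+r^4)=O(\delta)$. On the other stacks take $g$ from Lemma \ref{stack}. Then
\[
\sum_S\|g\|_{L^2(S)}^2\lesssim\eps^2r^{-2}+r^6\lesssim\eps^2r^{-2}\lesssim\delta .
\]
Moreover $f-g$ has one sign on $S$ and is bounded by $1$, so
\begin{align*}
\sum_Q\int_{R_Q}(f-g)^2&\le\sum_Q\Big|\int_{R_Q}(f-g)\Big|\le\sum_Q|R_Q|^{1/2}\big(\|P_{R_Q}f\|+\|g\|_{L^2(S)}\big)\\
&\lesssim(ar^2)^{1/2}\,\eps r^{-1}=\eps J^{-1/4}=\delta .
\end{align*}

\emph{Step 5: $d\ge4$.} Take $w=r^2=w_0$, so that $\eps^2r^{-k}\asymp\delta^2/w$. The stacks of Step 1 cover $U\cap\{\Delta<4Lw\}$. By \eqref{sign}, \eqref{tube} and Cauchy--Schwarz, those in which $f_1$ has no zero contribute at most a constant times
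\[
\delta^2/w+w^3+(w\cdot\delta^2/w)^{1/2}\lesssim\delta .
\]
On the remaining stacks $|f_1|\lesssim\sqrt w$. Partition $U$ into vertical columns $T$ of $L$ cubes of side $w$. These are stacks whose cell size equals $w$. Each contains a pure cube, because the sheets are Lipschitz. The columns that meet the remaining stacks have $m_T\lesssim\sqrt w$ and total volume $O(w)$. By \eqref{sign}, \eqref{zero} and \eqref{iso}, they contribute at most a constant times
\[
\sum_T|T|\big(u_T^2+w^2+\sqrt w\,u_T\big)\lesssim\|\Pi f\|^2+w^3+w\|\Pi f\|\lesssim\delta+\delta^{13/12}J^{3/4}\lesssim\delta.\qedhere
\]
\end{proof}

\section{Undetectable Images}

In the lower bounds, constants depend only on $d$.

\subsection{General Framework}\label{frame}

We use the second moment method; see \cite{IS}, and \cite{APV} for a recent general formulation.

\begin{lemma}\label{second}
Let $F,F'$ be independent copies of a random function that lies in the $L^2$ closure of $H_1(b)$ with probability at least $1/2$. If
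\begin{equation}\label{goal}
\E\exp\big(|\langle F,F'\rangle|/\eps^2\big)\to1,
\end{equation}
then all tests are asymptotically powerless against $H_1(b)$.
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $F$ conditioned on lying in the closure. The $\chi^2$ divergence of $\int P_f\,d\pi(f)$ from $P_0$ equals
\[
\E_{\pi\otimes\pi}\big[e^{\langle F,F'\rangle/\eps^2}-1\big]\le4\,\E\big[e^{|\langle F,F'\rangle|/\eps^2}-1\big]\to0 .
\]
Since $P_f\{\text{accept}\}$ is continuous in $f$, passing to the closure does not change the risk.
\end{proof}

Let $x_0$ be the centre of $[0,1]^k$ and $\Omega$ the ball of radius $1/8$ about it. Fix a smooth $\theta$ with $0\le\theta\le1$, supported in $\Omega$ and equal to $1$ on the concentric ball $\Omega_0$ of radius $1/16$.

\begin{lemma}\label{slab}
Let $\gamma,\tau$ have $C^{1,1}$ norms $O(1)$ on $[0,1]^k$, with $|\gamma-\frac12|\le\frac18$ and $0\le\tau\le\frac1{50}$. Let $f_0$ be as in the definition of $\cE(\nu)$. If $\kappa>0$ is a small constant and $\nu$ a large one, then
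\[
f_0(x,t)+\kappa\,\theta(x)\,\chi_{\{0\le t-\gamma(x)\le\tau(x)\}}
\]
lies in the $L^2$ closure of $\cE(\nu)$.
\end{lemma}
\begin{proof}
By mollification we may assume that $\gamma,\tau\in C^2$. Write $\varrho=|x-x_0|$. Fix a function $e(x)$ that is smooth for $\varrho<\frac13$, vanishes for $\varrho\le\frac16$, takes values in $(0,\frac16]$ for $\frac16<\varrho<\frac13$, and equals $\frac12(\frac19-\varrho^2)^{1/2}$ for $\frac14\le\varrho\le\frac13$. Fix a smooth cutoff $0\le\omega\le1$ that is $1$ for $\varrho\le\frac16$ and $0$ for $\varrho\ge\frac14$. For small $\iota>0$ put
\[
B=\{\varrho\le\tfrac13,\ -e(x)\le t-\gamma(x)\le e(x)+(\tau(x)+\iota)\,\omega(x)\}.
\]
Over $\varrho\le0.3$ its boundary consists of two disjoint graphs of bounded $C^2$ norm. Over $\varrho\ge\frac14$ it is the image of part of an ellipsoid under $(x,t)\mapsto(x,t+\gamma(x))$. So its curvature and area are bounded independently of $\iota$. Take $f_1$ to be $\kappa\theta(x)$ times a cutoff in $t$ that equals $1$ on $[\frac14,\frac34]$, and let $\iota\to0$.
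\end{proof}

We now define the random surface. Let $\phi$ be smooth, equal to $1$ on $[-1,1]^k$ and supported in $[-2,2]^k$. Put
\[
\gamma(x)=\frac12+c_0\,\xi_0\cdot(1,x)+c_0\sum_sA_s\sum_{z\in s\Z^k\cap[0,1]^k}\phi\Big(\frac{x-z}s\Big)\,\xi_{s,z}\cdot\Big(1,\frac{x-z}s\Big).
\]
Here $s\le1$ is dyadic, and the entries of the vectors $\xi_0,\xi_{s,z}\in\R^d$ are independent and uniform on $[-\frac12,\frac12]$. The amplitudes depend on a dyadic number $r$ as follows.
\[
\begin{array}{c|c|c|c}
&r&A_s\text{ for }s\ge r&A_s\text{ for }s<r\\\hline
d=2&\asymp\delta^{1/2}&s^2(r/s)^{1/2}&0\\
d=3&\asymp\delta^{1/2}&as^2&0\\
d\ge4&w_0^{1/2}&s^2(r/s)^{1/(8d)}&r^2(s/r)^{k-1/2}
\end{array}
\]
The constant $c_0$ is so small that $|\gamma-\frac12|\le\frac1{16}$ and $|\nabla\gamma|\le\frac12$ on $[0,1]^k$. For $d\ne3$ we have $\sum_sA_ss^{-2}\lesssim1$, so $\|\gamma\|_{C^2}\lesssim1$.

Values and derivatives of $\gamma$ are affine functions of the coefficients. Given $n$ of them, with linear parts $\ell_1,\dots,\ell_n$, put
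\[
\sigma_i=\sup\{\ell_i(u):\|u\|_{\ell^2}\le1,\ \ell_1(u)=\dots=\ell_{i-1}(u)=0\}.
\]

\begin{lemma}\label{density}
Their joint density is at most $2^{n/2}/\prod_i\sigma_i$. The same holds conditionally on any set of coefficients, if $u$ is restricted to the other coefficients.
\end{lemma}
\begin{proof}
By conditioning and a limit we may assume that there are finitely many coefficients. The Gram determinant of the $\ell_i$ is $\prod\sigma_i^2$. So the density is $\prod\sigma_i^{-1}$ times the volume of a section of codimension $n$ of the unit cube. Central sections of codimension $n$ have volume at most $2^{n/2}$ by Ball's theorem \cite{Ball}. By the Brunn--Minkowski inequality, parallel sections are no larger.
\end{proof}

To bound $\sigma_i$ from below we vary $\xi_{s,z}$ for the lattice point $z$ nearest to a given $y\in[0,1]^k$. This gives the following.
\begin{itemize}
\item[$(*)$] Let $q$ be affine with $|q(y)|+s|\nabla q|\le1$. Some $u$ with $\|u\|\lesssim1$ changes $\gamma$ by $A_sq$ within distance $s/2$ of $y$, and leaves it unchanged beyond distance $3\sqrt k\,s$.
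\end{itemize}
For points $x_1,\dots,x_n$ we write $\rho_i=\dist(x_i,\{x_1,\dots,x_{i-1}\})$. For the values $\gamma(x_i)$, the term $\xi_0$ gives $\sigma_1\gtrsim1$, and $(*)$ gives $\sigma_i\gtrsim A_s$ whenever $3\sqrt k\,s<\rho_i$.

Let $\gamma'$ be an independent copy of $\gamma$, and put
\[
Z=\delta^{-1}\big|\{x\in\Omega:|\gamma(x)-\gamma'(x)|\le\delta\}\big| .
\]
Expand $Z^n$ as an $n$-fold integral and condition on $\gamma'$. Apply Lemma \ref{density} to the points with $\sigma_i\ge\delta$; omitting the others can only increase these $\sigma_i$. We get
\begin{equation}\label{moments}
\E Z^n\le C^n\int_{\Omega^n}\prod_{i=1}^n\frac1{\max(\delta,\sigma_i)}\,dx_1\cdots dx_n,
\end{equation}
where each tuple may be ordered as we please when computing the $\sigma_i$.

\subsection{Hiding Edges in 2D}\label{two}

Let $F=\kappa\theta(x)\chi_{\{0\le t-\gamma(x)\le\delta\}}$. It lies in the closure of $\cE(\nu)$ by Lemma \ref{slab}, and $\|F\|_2^2\gtrsim\kappa^2\delta$. Also
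\[
0\le\langle F,F'\rangle/\eps^2\le\kappa^2\delta^2Z/\eps^2=\kappa^2\delta^{1/2}Z .
\]
For $i\ge2$ we have $\max(\delta,\sigma_i)\gtrsim\delta(1+\rho_i/r)^{3/2}$. So the integral over $x_i$ in \eqref{moments} is at most $C(i-1)r/\delta$. Integrating in the order $x_n,\dots,x_1$ gives
\[
\E Z^n\le C^n(n-1)!\,\delta^{-(n-1)/2}.
\]
For a small constant $\kappa$ it follows that $\E\exp(\kappa^2\delta^{1/2}Z)\le1+C\delta^{1/2}$. This proves \eqref{goal}.

\subsection{Hiding Edges in 3D}\label{three}

Here the second derivatives of $\gamma$ may be as large as $\sqrt J$, but they are bounded on most cells. We repair the surface elsewhere and let the slab have thickness zero there.

Let $\gamma_s$ be the part of $\gamma$ consisting of the affine term and the scales at least $s$. For fixed $x$, the Hessians $D^2\gamma_s(x)$ form a martingale as $s$ decreases, with $O(J)$ increments of size $O(a)$. Doob's inequality gives
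\[
P\{\max_s|D^2\gamma_s(x)|>\Lambda\}\lesssim\Lambda^{-2}.
\]
Call a cell of size $r$ inside $\Omega_0$ \emph{good} if $\max_s|D^2\gamma_s|\le\Lambda$ at its centre. For a large constant $\Lambda$, with probability at least $1/2$ at least half of these cells are good.

For $s\ge r$ we have $|D^3\gamma_s|\lesssim1/s$. Hence $|D^2\gamma_s|\lesssim1$ within distance $O(s)$ of a good cell. Moreover $|\gamma-\gamma_s|\lesssim s^2$, $|\nabla(\gamma-\gamma_s)|\lesssim s$ and $\gamma_r=\gamma$. Let $x,y$ lie in good cells. Take $s=r$ if $|x-y|\le r$, and $s\asymp|x-y|$ otherwise. This gives
\[
|\gamma(y)-\gamma(x)-\nabla\gamma(x)\cdot(y-x)|\lesssim|x-y|^2,\qquad|\nabla\gamma(y)-\nabla\gamma(x)|\lesssim|x-y| .
\]
By Whitney's extension theorem \cite[Chapter VI]{Stein}, these conditions imply that $\gamma$ agrees on the good cells with a function $\tilde\gamma$ of $C^{1,1}$ norm $O(1)$. Composing with a fixed smooth function, we may assume that $|\tilde\gamma-\frac12|\le\frac18$.

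Let $\tau$ be $\delta$ times a sum of rescaled copies of a fixed bump with values in $[0,1]$, one supported in each good cell. Then $\|\tau\|_{C^2}\lesssim\delta r^{-2}\lesssim1$. Put
\[
F=\kappa\theta(x)\chi_{\{0\le t-\tilde\gamma(x)\le\tau(x)\}} .
\]
This lies in the closure of $\cE(\nu)$, and $\|F\|_2^2\gtrsim\kappa^2\delta$ with probability at least $1/2$. Since $\tilde\gamma=\gamma$ wherever $\tau>0$,
\[
0\le\langle F,F'\rangle/\eps^2\le\kappa^2\delta^2Z/\eps^2=\kappa^2aZ .
\]

The bound $\sigma_i\gtrsim a\rho_i^2$ would lose a logarithm in \eqref{moments}, because $|x|^{-2}$ is not locally integrable in the plane. The next lemma avoids this loss by also using the random slope of the surface.

\begin{lemma}\label{critical}
For $d=3$ we have $\E Z^n\le C^nn!\,a^{-(n-1)}$.
\end{lemma}
\begin{proof}
For a finite set $X$ and $y\in X$, let $\lambda_X(y)=\min(1,\dist(y,X\setminus\{y\}))$. Call a tuple \emph{sorted} if, for each $i\geq2$, $\rho_i$ is the smallest distance among $x_1,\dots,x_i$. Any tuple of distinct points can be sorted: put a point of a closest pair last, and repeat. In a sorted tuple $\rho_2\ge\rho_3\ge\cdots$. Let $y_i$ be the predecessor nearest to $x_i$, and put $\lambda_i=\lambda_{\{x_1,\dots,x_{i-1}\}}(y_i)$, so that $\lambda_i\ge\rho_i$. We claim that
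\begin{equation}\label{gain}
\max(\delta,\sigma_i)\gtrsim a\rho_i\lambda_i\qquad(i\ge2).
\end{equation}
If $\lambda_i\le400r$, the right side is $O(\delta)$. Suppose $\lambda_i>400r$. If $\rho_i\ge\lambda_i/20$, then $(*)$ at $x_i$ gives $\sigma_i\gtrsim a\rho_i^2$, which suffices. Otherwise apply $(*)$ at $y_i$, with $s\in[\lambda_i/10,\lambda_i/5)$ and
\[
q(x)=\frac{(x-y_i)\cdot(x_i-y_i)}{s\rho_i}.
\]
The resulting change vanishes at all predecessors and equals $as\rho_i$ at $x_i$. This proves \eqref{gain}.

For a finite set $X$ and $\rho\le1$, let $I_m(X,\rho)$ be the integral of $\prod(\rho_i\lambda_i)^{-1}$ over $m$ points added successively to $X$, subject to their distances $\rho_i$ being nonincreasing and at most $\rho$. Put $I_0=1$ and $V(X)=\sum_{y\in X}1/\lambda_X(y)$. We show by induction that
\begin{equation}\label{potential}
I_m(X,\rho)\le(2\pi e^6)^m\,e^{\rho V(X)} .
\end{equation}
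Add a point $x$ at distance $t\le1$ from $X$. The value $\lambda_X(y)$ changes only if $x$ is strictly closer to $y$ than every other point of $X$ is. Two such points $y$ subtend an angle above $60^\circ$ at $x$, so there are at most five. Their new terms in $V$, and the term of $x$, are each at most $1/t$. Hence
\[
tV(X\cup\{x\})\le tV(X)+6 .
\]
Integrating in polar coordinates about the nearest point $y\in X$, we get
\[
I_m(X,\rho)\le\sum_{y\in X}\frac{2\pi}{\lambda_X(y)}\int_0^\rho(2\pi e^6)^{m-1}e^{tV(X)+6}\,dt\le(2\pi e^6)^me^{\rho V(X)} .
\]
This proves \eqref{potential}. By \eqref{moments} and \eqref{gain},
\[
\E Z^n\le C^nn!\,a^{-(n-1)}\int_\Omega I_{n-1}(\{x_1\},1)\,dx_1,
\]
and the lemma follows.
\end{proof}

For a small constant $\kappa$, Lemma \ref{critical} gives $\E\exp(\kappa^2aZ)\le1+Ca$. This proves \eqref{goal}.

\subsection{Hiding Edges in Higher Dimensions}\label{high}

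Now $k\ge3$. A bare slab would be detected by its integral, so we cancel its coarse scales with the smooth part. Write $w=w_0=r^2$. Let $\psi\in C_c^\infty(\R)$ have integral $1$ and vanishing moments of orders $1,\dots,k$. Put $\Phi=\chi_{[0,\delta]}*w^{-1}\psi(\cdot/w)$ and
\[
F(x,t)=\kappa\,\theta(x)\,(\chi_{[0,\delta]}-\Phi)(t-\gamma(x)).
\]
Since $\|\Phi\|_{C^2}\lesssim\delta w^{-3}\le1$, the term containing $\Phi$ is an admissible $f_0$ for small $\kappa$. So $F$ lies in the closure of $\cE(\nu)$. As $|\Phi|\lesssim\delta/w\to0$, we have $\|F\|_2^2\gtrsim\kappa^2\delta$.

Rescale by $x=ry$ and put $H(y)=(\gamma-\gamma')(ry)/w$. By the choice of $A_s$, the derivatives of $H$ of orders $2,\dots,k-1$ are bounded, and those of order $k-1$ have bounded $\frac12$-H\"older seminorm. Also $|\nabla H|\le1/r$. Let $K(v)$ be $w\delta^{-2}$ times the autocorrelation of $\chi_{[0,\delta]}-\Phi$ at lag $wv$. Then $K$ has bounded support and bounded $L^1$ norm, it annihilates polynomials of degree at most $k$, and
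\begin{equation}\label{kernel}
|K(v)|\lesssim1+(w/\delta)\chi_{\{|v|\le\delta/w\}} .
\end{equation}
Let $\zeta(\cdot-z)$, $z\in\Z^k$, be a smooth partition of unity with $\zeta$ supported in $[-1,1]^k$. Since $\delta^2r^k/(\eps^2w)\asymp1$,
\begin{equation}\label{overlap}
\frac{|\langle F,F'\rangle|}{\eps^2}\lesssim\kappa^2\sum_z|X_z|,\qquad X_z=\int\theta(ry)^2\,\zeta(y-z)\,K(H(y))\,dy .
\end{equation}

We show that only near tangencies of the two surfaces matter. Let $H^\flat$ be $H$ without the terms of $\gamma$ of scales $s<r$. Then $H-H^\flat$ is bounded in $C^1$. For dyadic $G\in[1,1/r]$, call a point $z\in G\Z^k\cap[0,1/r]^k$ \emph{$G$-tangent} if
\[
|H^\flat(z)|\le C_1G^2\quad\text{and}\quad|\nabla H^\flat(z)|\le C_1G,
\]
where $C_1$ is a large constant. Let $N_G$ be the number of such points, and put
\[
Z_z=(w/\delta)\,\big|\{y\in z+[-1,1]^k:ry\in\Omega,\ |H(y)|\le\delta/w\}\big| .
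\]

\begin{lemma}\label{tangent}
We have $\displaystyle\sum_z|X_z|\lesssim\sum_GG^{-1/2}N_G+\sum_{z\text{ $1$-tangent}}Z_z$.
\end{lemma}
\begin{proof}
Consider only $z$ with $X_z\ne0$. These satisfy $|H(z)|\lesssim1+|\nabla H(z)|$. Let $G_0$ be a large dyadic constant. If $|\nabla H(z)|\le G_0$, then $z$ is $1$-tangent, and $|X_z|\lesssim1+Z_z$ by \eqref{kernel}.

Now suppose $G/2<|\nabla H(z)|\le G$ with $G>G_0$. Rotate so that $\nabla H(z)$ points along the first axis, and put $v=(H(y)-H(z))/|\nabla H(z)|$. On a fixed ball about $z$, the function $v$ differs from $y_1-z_1$ by $O(1/G)$ in $C^{k-1/2}$. So we may use $v$ as the first coordinate, which gives
\[
X_z=\int K\big(H(z)+|\nabla H(z)|\,v\big)\,\mu(v)\,dv,\qquad\|\mu\|_{C^{k-3/2}}\lesssim1 .
\]
The kernel in this integral has $L^1$ norm $O(1/G)$ and lives on an interval of length $O(1/G)$. Subtracting a Taylor polynomial of $\mu$ of degree $k-2$ gives
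\[
|X_z|\lesssim G^{-1}G^{-(k-3/2)}=G^{-(k-1/2)} .
\]
Since $D^2H$ is bounded, a point of $G\Z^k$ nearest to $z$ is $G$-tangent. It remains to see that each $G$-tangent point arises in this way from $O(G^{k-1})$ points $z$. Cut the cube of side $G$ around it into $O(1)$ cubes of side $cG$, with $c$ small. On each of these that contains such a $z$, one fixed partial derivative of $H$ has absolute value $\gtrsim G$. Every lattice line in that direction therefore contains $O(1)$ points of this cube with $|H|\lesssim G$.
\end{proof}

\begin{lemma}\label{expmom}
For a sufficiently small constant $\lambda>0$,
\[
\E\exp\Big(\lambda\sum_GG^{-1/2}N_G+\lambda\sum_{z\text{ $1$-tangent}}Z_z\Big)\le1+Cr^{1/2}.
\]
\end{lemma}
\begin{proof}
In this proof, $\rho_i$ and $\sigma_i$ refer to the rescaled variable $y$ and the function $H$.

First condition on $\gamma'$ and on all coefficients of $\gamma$ except those of scales $s<r$. This fixes every $N_G$ and the set of $1$-tangent points. For points in $z+[-1,1]^k$, property $(*)$ at the scales below $r$ gives $\sigma_1\gtrsim1$ and $\sigma_i\gtrsim\rho_i^{k-1/2}$. As $|y|^{-(k-1/2)}$ is locally integrable in $\R^k$, Lemma \ref{density} bounds the conditional $n$-th moment of $Z_z$ by $C^nn!$. Hence the conditional expectation of $e^{\lambda Z_z}$ is at most $e^{C\lambda}$ for small $\lambda$.

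Each $Z_z$ depends only on the remaining coefficients located within bounded distance of $z$. So the $Z_z$ split into $O(1)$ conditionally independent families. By H\"older's inequality, the conditional expectation of $\exp(\lambda\sum_{1\text{-tangent}}Z_z)$ is at most $e^{C\lambda N_1}$. It therefore suffices to treat $\sum_GG^{-1/2}N_G$.

Condition on $\gamma'$ only. We bound the probability that $z_1,\dots,z_n$ are all $G$-tangent by applying Lemma \ref{density} to the value and the $k$ first derivatives of $H^\flat$ at these points.
\begin{itemize}
\item At $z_1$, the term $\xi_0$ gives $\sigma\gtrsim r^{-2}$ for the value and $\sigma\gtrsim r^{-1}$ for each derivative. This contributes a factor $C(Gr)^{k+2}$.
\item If $i\ge2$ and $\rho_i\le CG$, we drop the conditions at $z_i$.
\item Otherwise $(*)$ at $s\asymp r\rho_i$ gives $\sigma\gtrsim\rho_i^{2-1/(8d)}$ for the value and $\sigma\gtrsim\rho_i^{1-1/(8d)}$ for each derivative. This contributes a factor $C(G/\rho_i)^{k+2}\rho_i^{1/8}$.
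\end{itemize}
So for $i\ge2$ the factor is at most $CG^{1/8}(1+\rho_i/G)^{-(k+1)}$, and its sum over $z_i$ is at most $C(i-1)G^{1/8}$. There are $O((Gr)^{-k})$ choices of $z_1$. Hence
\[
\E N_G^n\le C^n(n-1)!\,G^{(n-1)/8}(Gr)^2 .
\]
For small $\lambda$ this gives $\E\exp(\lambda G^{-1/4}N_G)\le1+CG^{-1/4}(Gr)^2$. Finally, use convexity of the exponential with weights proportional to $G^{-1/4}$. After decreasing $\lambda$,
\[
\E\exp\Big(\lambda\sum_GG^{-1/2}N_G\Big)\le1+C\sum_{G\le1/r}G^{-1/2}(Gr)^2\le1+Cr^{1/2}.\qedhere
\]
\end{proof}

For a small constant $\kappa$, inequality \eqref{overlap} and Lemmas \ref{tangent} and \ref{expmom} prove \eqref{goal}.

\subsection{The Optimal Detection Rate}\label{final}

In each dimension we have found a random $F$ that satisfies \eqref{goal}, lies in the closure of $\cE(\nu)$, and has $\|F\|_2^2\gtrsim\kappa^2\delta$ with probability at least $1/2$. Lemma \ref{second} and Theorem \ref{powerful} now give the main result.

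\begin{theorem}\label{main}
Let $d\ge2$, let $\nu$ be at least a constant $\nu_0(d)$, and let $\delta$ be given by \eqref{rate}. There are constants $0<b_0<b_1$ such that the chain test is asymptotically powerful against $H_1(b_1)$, and every test is asymptotically powerless against $H_1(b_0)$. Thus the minimax $L^2$ separation rate of $\cE(\nu)$ in the model \eqref{model} is
\[
\eps^{2/3}\quad(d=2),\qquad\eps^{1/2}\big(\log\tfrac1\eps\big)^{-1/8}\quad(d=3),\qquad\eps^{6/(d+9)}\quad(d\ge4).
\]
\end{theorem}

Three comments show what is responsible for these rates.

First, the scan over single shearlets does not attain the rate in the plane. A normalized compactly supported shearlet of width $w$ is $O(w^{-3/4})$ on a set of area $O(w^{3/2})$ and diameter $O(\sqrt w)$. Its inner product with a straight slab of thickness $\tau$ is therefore $O(w^{-1/4}\min(w,\tau))=O(\tau^{3/4})$. For $\tau=\delta\sqrt J$ this is $o(\eps\sqrt J)$. So a scan over $N$ shearlets, with $\log N\asymp J$ and threshold a fixed factor above $\eps\sqrt{2\log N}$ as in \cite{P}, misses this image. Yet its energy is of order $\delta\sqrt J$.

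Second, the lower bounds need the thin parts that the bounded curvature model allows. Suppose instead that $\partial B$ has reach bounded below. Then each side of $\partial B$ contains a dyadic cube of side $w$ within distance $O(w)$ of any of its points. The first step in the proof of Lemma \ref{stack} gives $\|f\|_2^2\lesssim\|\Pi_wf\|^2+w^4$, where $\Pi_w$ is the analogue of $\Pi$ for side $w$. A $\chi^2$ test with $w\asymp\eps^{4/(d+8)}$ then attains the smooth rate $\eps^{8/(d+8)}$. Theorem \ref{main} also makes no claim about the star-shaped model of \cite{KL}.

Third, for $d\ge4$ the exponent comes from the interaction of the edge with the smooth part. An indicator $f=\chi_B$ is detected by its integral as soon as $\|f\|_2\gg\eps^{1/2}$, which is far below $\eps^{6/(d+9)}$.

\subsection{Open Questions}

\noindent\emph{Is there a sharp constant?}

\noindent We do not know whether $b_0$ and $b_1$ can be taken arbitrarily close to each other.

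\medskip\noindent\emph{Which generators can be used?}

\noindent Our test uses affine functions on boxes, and bent boxes when $d=3$. It remains to treat the smooth generators with vanishing moments that are used in practice, and to decide whether bending can be avoided.

\medskip\noindent\emph{Other smoothness}

\noindent For H\"older pieces and edges, the cancellation scale and the critical dimension should both move. The full phase diagram is open.

\end{document}
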